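# Convergence of Newton's method is PSPACE-hard for monotone cubic Hammerstein systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich's criterion and its extensions are sufficient for the convergence of Newton's method, but not necessary. We show that no efficiently checkable criterion closes this gap unless NP = PSPACE. This holds even for the system $x+Gx^3=y$ with $G$ symmetric positive definite, which has a unique solution and an everywhere invertible derivative. We construct a family of such systems, with fixed block-pentadiagonal coefficients and bounded condition number, on which the undamped method in exact arithmetic simulates a cellular automaton. Deciding convergence from a given rational starting point is PSPACE-hard for this family, and convergent iterations can need exponentially many steps. A separate construction gives a system of the same form with an attracting Newton cycle.

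**Keywords** Newton's method · Kantorovich criterion · Hammerstein equation · Computational complexity

**Mathematics Subject Classification** 65H10 · 65J15 · 47H30 · 68Q17

## 1 Introduction

Let $\mathcal L$ be a Fréchet differentiable map from an open convex subset $\Omega$ of a Banach space into another Banach space. Newton's method (NM) for the equation $\mathcal L(x)=0$ is

$$x_{t+1}=x_t-\mathcal L'(x_t)^{-1}\mathcal L(x_t),\qquad t=0,1,2,\dots\tag{1.1}$$

Semilocal theory tries to tell from $\mathcal L$ and $x_0$ whether this sequence converges. Its basic result is the following (Kantorovich and Akilov 1982).

**Theorem 1.1** *Suppose that $\mathcal L'(x_0)$ is invertible, $\lambda=\|x_1-x_0\|$, and $\mathcal L'(x_0)^{-1}\mathcal L'$ has Lipschitz constant $M_1$ on $\Omega\supset B[x_0,2\lambda]$. If $2M_1\lambda\le1$, then NM converges to a solution $x_*$, and $\|x_t-x_*\|\le2^{1-t}\lambda$.*

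The criterion has been weakened by means of center-Lipschitz constants (Argyros 2004) and restricted domains (Argyros and George 2019). Regmi et al. (2023) combine these with constants for the first step. Their motivation is that NM often converges when the criterion fails, and they test their results on a cubic polynomial and a cubic Hammerstein equation. The natural end of this programme would be a checkable criterion that is both necessary and sufficient.

We study whether one exists for the cubic Hammerstein systems

$$\mathcal L(x)=x+Gx^3-y=0,\qquad x\in\mathbb R^N,\tag{1.2}$$

where $G$ is symmetric positive definite and powers are taken componentwise. Here $G^{-1}\mathcal L$ is the gradient of the strongly convex quartic $\frac12(x-y)^TG^{-1}(x-y)+\frac14\sum_jx_j^4$. So there is exactly one solution $x_*$, and NM is always defined. Put

$$\theta=\tfrac23,\qquad P(a,b)=a^3+3a^2(b-a)=3a^2(b-\theta a).$$

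With $P$ applied componentwise, the Newton successor $x^+$ of $x$ is the unique solution of

$$x^++G\,P(x,x^+)=y.\tag{1.3}$$

In particular, a convergent Newton sequence has limit $x_*$.

**Example 1.2** Let $y=0$. Then (1.3) gives

$$(x^+-\theta x)^TG^{-1}x^+=-\sum_j3x_j^2(x_j^+-\theta x_j)^2\le0.$$

Hence each step multiplies the $G^{-1}$-norm of $x$ by at most $\theta$, and NM converges for every $G$ and every $x_0$.

One might therefore expect a simple answer for (1.2). We prove the following, for exact arithmetic.

1. NM for (1.2) can simulate, step for step, any nearest-neighbour cellular automaton on a ring in which the letter $0$ is permanent. It converges exactly when the automaton reaches the zero configuration (Theorem 3.1).
2. For one family with fixed coefficients, deciding convergence is PSPACE-hard (Corollary 4.1). The Kantorovich constants of the hard instances are bounded independently of the dimension (Proposition 3.2).
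3. In some dimension, NM fails to converge on a nonempty open set of triples $(G,y,x_0)$ (Theorem 4.3).

Global convergence is classical for convex operators with inverse-positive derivative (Ortega and Rheinboldt 1970). For scalar monotone equations it was characterized by Kahan (1979) and Thorlund-Petersen (2004). On the negative side, attracting cycles occur for polynomials with critical points (Curry et al. 1983). For such polynomials the set of good starting points can be undecidable in the real-number model (Blum et al. 1998). Cycles also occur for nonsmooth complementarity problems (Ben Gharbia and Gilbert 2012).

The closest results in spirit are the PSPACE-hardness theorems for the simplex method (Fearnley and Savani 2015) and for online gradient descent (Chatziafratis et al. 2019). We know of no earlier theorem of this kind for NM on strongly convex polynomials. Two ideas used below have precedents. Goujaud et al. (2023) construct counterexamples by prescribing an orbit and interpolating, and Orponen (1996) uses a clock to make a symmetric network compute.

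Our plan is to prescribe the history of each component of $x_t$ and then find $G$. The conditions for $G$ to exist are linear in the multiplicities of the components, so they can be treated by convex separation. Section 2 provides the scalar histories, and Section 3 assembles them. Section 4 contains the consequences, and Section 5 concludes.

## 2 Real sequences

Let $\ell$ be a large multiple of $4$, and set $T=\ell^2$ and $E=T+3$. Consider the directed graph with vertices $0,1,2,\dots$, edges $s-1\to s$, and one extra edge $T-1\to0$. It is a cycle with an exit path, and every vertex has exactly one predecessor.

A *clock sequence* consists of rational numbers $u_0,\dots,u_E,z\in[-7,7]$ such that

- **(C1)** $u_0=u_T$ or $u_{T-1}=0$;
- **(C2)** either $z=P(u_{E-1},u_E)=0$, or $u_{E-1}=u_E=z$.

For such a sequence define $c=u_E-z$ and

$$\begin{aligned}w_0&=u_0-u_T,\qquad w_s=u_s-\theta u_{s-1}-z/3\quad(1\le s\le E),\\ q_s&=P(u_{s-1},u_s)-z^3\quad(1\le s<E).\end{aligned}$$

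The vector $w$ is a linear function of $(u_s-z)_{s=0}^E$. This function is invertible, because $\theta^T\ne1$.

**Lemma 2.1** *For large $\ell$, the convex hull of the points*

$$(wq^T,\ c^3w_0)\in\mathbb R^{(E+1)\times(E-1)}\times\mathbb R$$

*given by clock sequences contains every point whose entries have absolute sum at most $\theta^{8\ell}$.*

*Proof* Otherwise, separation gives numbers $Z_{rs}$ and $Z_*$, of largest modulus $1$, such that every clock sequence satisfies

$$\sum_{r,s}Z_{rs}w_rq_s+Z_*c^3w_0\ge-\theta^{8\ell}.\tag{2.1}$$

We show that all these numbers have modulus at most $\frac12+o(1)$ as $\ell\to\infty$. Constants in $O(\cdot)$ are absolute, and vectors are measured by their absolute sum.

*Step 1: pulses.* For $0\le r\le E$ and $L\in\{\ell,8\ell\}$, define the pulse $u^{r,L}$ as follows. It has $z=0$, and unspecified entries vanish.

- If $r=0$, then $u_j=\theta^j$ for $0\le j<L$.
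- If $1\le r\le T$, then $u_s=\theta^j$ whenever $0\le s\le T$, $s\equiv r+j\pmod T$ and $0\le j<L$. Also $u_s=\theta^{s-T}u_T$ for $s>T$.
- If $r>T$, then $u_s=\theta^{s-r}$ for $s\ge r$.

These are clock sequences. Since $P(0,b)=P(a,\theta a)=0$, they satisfy $w=e_r+O(\theta^L)$ and $q=O(\theta^L)$, where $e_r$ is a unit vector.

The clock sequences $u^{T,8\ell}\pm u^{0,8\ell}$ have $w=O(1)$, $q=O(\theta^{8\ell})$ and $c^3w_0=\pm\theta^9$. Thus $Z_*=O(\theta^{8\ell})$. We may drop its term from (2.1), at the cost of a constant factor on the right.

*Step 2: off-diagonal entries.* Let $r\ne s$ and $(r,s)\ne(0,T)$, and put $u=u^{r,8\ell}$.

Suppose first that $u_{s-1}\ge\theta^\ell$. Multiply by $1+\kappa$ the part of the pulse after $s-1$, that is, the entries reached from $s-1$ along paths on which $u\neq0$. This preserves (C1) and (C2). The new sequence has

$$w=e_r+O(|\kappa|+\theta^{8\ell}),\qquad q=2\kappa u_{s-1}^3e_s+O(\theta^{8\ell}).$$

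Taking $\kappa=\pm\theta^{4\ell}$ in (2.1) gives $Z_{rs}=O(\theta^\ell)$.

Suppose next that $u_{s-1}<\theta^\ell$. Then the short pulse $u^{r,\ell}$ vanishes at $s-1$ and at its predecessor. It also vanishes at the successors of $s-1$, since our restrictions on $(r,s)$ prevent it from starting there. Replace its entry at $s-1$ by $\kappa$. The result is a clock sequence with

$$w=e_r+O(|\kappa|+\theta^\ell),\qquad q=-2\kappa^3e_s+O(\theta^\ell).$$

Taking $\kappa=\pm\theta^{\ell/4}$ gives $Z_{rs}=O(\theta^{\ell/4})$.

For the remaining entry, modify $u^{0,\ell}$ by setting $u_T=\dots=u_E=z=\kappa=\pm\theta^{\ell/4}$. Then $w=e_0+O(T|\kappa|)$ and $q=-\kappa^3(e_1+\dots+e_T)+O(\theta^\ell)$. Hence $\sum_{s\le T}Z_{0s}$, and therefore $Z_{0T}$, is $O(T^2\theta^{\ell/4})$.

Write $\zeta_s=Z_{ss}$. Since $T^4\theta^{\ell/4}\to0$, we now have, uniformly over clock sequences,

$$\sum_{s=1}^{E-1}\zeta_sw_sq_s\ge-o(1).\tag{2.2}$$

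*Step 3: diagonal entries.* Take $z=0$, $u_{s-1}=1$ and all other entries zero. The only nonzero product in (2.2) is $w_sq_s=4/3$. So $\zeta_s\ge-o(1)$ for every $s$.

Next take $z=1$ and all entries equal to $1$, except for a zero at $s-1$. If $s-1\in\{0,T\}$, put zeros at both $0$ and $T$. A step from $1$ to $0$ has product $3$, and a step from $0$ to $1$ has product $-2/3$. With the convention $\zeta_0=\zeta_T$, the lower bound just proved and (2.2) give

$$\zeta_s\le\tfrac92\zeta_{s-1}+o(1)\qquad(1\le s<E).\tag{2.3}$$

Finally, let $v_0=7,v_1,\dots$ be the Newton iterates for $v^3=1$, so that $P(v_j,v_{j+1})=1$. Put

$$\eta_k=\theta(2v_{k-1}+1)(v_{k-1}-1)^3>0.$$

By quadratic convergence we can fix $k$, independent of $\ell$, with $5^{k+2}\eta_k\le1/4$. For $2\le s\le T-k$, take $z=1$ and

$$(u_{s-1},\dots,u_{s+k-1})=(0,v_0,\dots,v_{k-1}),$$

with all other entries equal to $1$. The nonzero products in (2.2) are $3$, $-20/3$ and $\eta_k$, at the indices $s-1$, $s$ and $s+k$. Hence

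$$\zeta_s\le\tfrac9{20}\zeta_{s-1}+\eta_k+o(1)\qquad(2\le s\le T-k).$$

Since $|\zeta_{s-1}|\le1$, these $\zeta_s$ are at most $\frac12+o(1)$. Iterating the inequality gives $\zeta_{T-k}\le2\eta_k+o(1)$. Each remaining index, including $1$, is reached from $T-k$ by at most $k+2$ applications of (2.3). For these indices,

$$\zeta_s\le2\cdot5^{k+2}\eta_k+o(1)\le\tfrac12+o(1).$$

This contradicts the normalization of $Z$. □

The second kind of sequence carries data. Let $\mathcal A$ be a finite alphabet and $\mathcal F$ the space of real functions on $\mathcal A^3$. Let $\mathcal B\subset\mathcal F$ consist of the sums of three functions of one coordinate each. Write $\delta_\pi$ for the indicator of $\pi\in\mathcal A^3$.

A *gate sequence* is given by a rational-valued $\beta\in\mathcal B$, a $\{0,1\}$-valued $\chi\in\mathcal F$ and $\gamma\in\mathbb Q$. On input $\pi$ its terms are

$$0,\quad\beta(\pi),\quad\gamma\chi(\pi),\quad\theta\gamma,\quad0.$$

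The values of $P$ on consecutive pairs are $0,\psi(\pi),0,\omega$, where

$$\psi=3\gamma\beta^2\chi-2\beta^3,\qquad\omega=-2\theta^3\gamma^3.$$

Call an element of $\mathcal B\oplus\mathcal F\oplus\mathbb R$ or $\mathcal F\oplus\mathbb R$ *constant* if its function components are constant.

**Lemma 2.2** *Modulo the span of the tensor products of constant elements, every element of $(\mathcal B\oplus\mathcal F\oplus\mathbb R)\otimes(\mathcal F\oplus\mathbb R)$ is a nonnegative combination of the tensors $(\beta,\gamma\chi,\theta\gamma)\otimes(\psi,\omega)$ of gate sequences.*

*Proof* Fix $\pi$. We first note that the cubes $\beta^3$ with $\beta(\pi)=0$ span all functions vanishing at $\pi$. Indeed, those functions are spanned by products of one, two or three indicators of the form "coordinate $j$ equals $a$", with $a\ne\pi_j$. By repeating a factor, each is a product of exactly three elements of $\mathcal B$ that vanish at $\pi$. Polarization writes such a product as a linear combination of cubes. Including $\beta=1$, the cubes span $\mathcal F$.

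By separation, it suffices to show that a linear functional is zero if it vanishes on products of constants and is nonnegative on all gate tensors. Its value on a gate tensor has the form

$$Z_1(\beta,\psi)+\gamma Z_2(\chi,\psi)+\gamma Z_3(\psi)+\gamma^3Z_4(\beta)+\gamma^4Z_5(\chi)\ge0.\tag{2.4}$$

Here $Z_1,Z_2$ are bilinear, $Z_3,Z_4,Z_5$ are linear, and each vanishes when all its arguments are constant. Regard (2.4) as a polynomial in $\gamma$.

The quartic coefficient gives $Z_5(\chi)\ge0$. Applying this also to $1-\chi$ shows $Z_5=0$. The cubic coefficient must then vanish, so $Z_4=0$. For $\chi=0$ the polynomial is affine, so $Z_3(\beta^3)=0$ and hence $Z_3=0$.

For $\chi=\delta_\pi$ and $\beta(\pi)=0$ it is again affine, so $Z_2(\delta_\pi,\beta^3)=0$. Thus $Z_2(\delta_\pi,\delta_{\pi'})=0$ for $\pi'\ne\pi$. For $\chi=\delta_\pi$ and $\beta=1$, the quadratic coefficient gives $Z_2(\delta_\pi,\delta_\pi)\ge0$. These numbers sum to $Z_2(1,1)=0$, so $Z_2=0$.

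For $\chi=\delta_\pi$, the linear coefficient now gives $\beta(\pi)^2Z_1(\beta,\delta_\pi)=0$. The functions $\beta$ with $\beta(\pi)\ne0$ span $\mathcal B$, so $Z_1=0$. □

In both lemmas a rational target can be reached with rational weights. This is because a rational linear system with a nonnegative real solution has a nonnegative rational one.

The last lemma recovers the matrix. Its formula is the multiple-secant update of quasi-Newton theory (Schnabel 1983).

**Lemma 2.3** *Let $U,B$ be linear maps from a Euclidean space into $\mathbb R^N$ such that $Q=-U^TB$ is symmetric positive definite. For $\nu\ge0$ put*

$$\Pi=I+BQ^{-1}U^T,\qquad G_\nu=UQ^{-1}U^T+\nu\,\Pi^T\Pi.$$

*Then $G_\nu B=-U$, and $G_\nu\succeq(\nu^{-1}+\|BQ^{-1/2}\|_2^2)^{-1}I$ for $\nu>0$.*

*Moreover, let $G$ be any symmetric positive semidefinite matrix with $GB=-U$. If*

$$x_t=\alpha+U\xi_t\quad(t\ge0),\qquad P(x_{t-1},x_t)=\alpha'+B\xi_t\quad(t\ge1),\tag{2.5}$$

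*then $\{x_t\}$ is a Newton sequence for (1.2) with $y=\alpha+G\alpha'$.*

*Proof* We have $\Pi B=0$, which gives $G_\nu B=-U$. The lower bound follows from $v=\Pi v-BQ^{-1}U^Tv$ and the Cauchy–Schwarz inequality. Finally, (2.5) implies (1.3), and $I+GD$ is invertible for every nonnegative diagonal $D$. □

## 3 Convergence of NM

Let $\mathcal A$ be a finite set of nonnegative integers containing $0$. Let $\Gamma:\mathcal A^3\to\mathcal A$ satisfy $\Gamma(a,0,b)=0$ for all $a,b$. On the ring $\mathbb Z_n$ it defines the cellular automaton

$$a_i^{t+1}=\Gamma(\pi_i^t),\qquad\pi_i^t=(a_{i-1}^t,a_i^t,a_{i+1}^t).$$

**Theorem 3.1** *For every such $\Gamma$ there exist*

- *an integer $m$ and a constant $C$,*
- *entrywise nonnegative matrices $G^{(j)}\in\mathbb Q^{m\times m}$, $|j|\le2$, and a vector $y^{(0)}\in\mathbb Q^m$,*
- *a map $\operatorname{enc}:\mathcal A^5\to\mathbb Q^m$ and an affine map $\operatorname{dec}:\mathbb R^m\to\mathbb R$,*

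*with the following properties. For $n\ge5$, let $G$ be the block circulant matrix of order $mn$ with blocks $G_{i,i+j}=G^{(j)}$ for $|j|\le2$ and all other blocks zero. Let $y=(y^{(0)},\dots,y^{(0)})$. Given $a^0\in\mathcal A^n$, start NM for (1.2) at the point $x_0$ with blocks $\operatorname{enc}(a^0_{i-2},\dots,a^0_{i+2})$. Then:*

**(i)** *$G$ is symmetric with spectrum in $[1/C,C]$, and $\|x_t\|_\infty\le C$ for all $t$.*

**(ii)** *Applying $\operatorname{dec}$ to block $i$ of $x_t$ gives $a_i^t$, for all $i$ and $t$.*

**(iii)** *NM converges if and only if $a^t=0$ for some $t$. While $a^t\ne0$, we have $\|x_t-x_*\|_\infty\ge1/C$.*

*Proof* Fix $\ell$ for which Lemma 2.1 holds. Write $\mathbf 0=(0,0,0)$, and let square brackets denote indicators.

*Step 1: counters and signals.* Give cell $i$ a counter that moves on the graph of Section 2. It starts at $s_i^0=0$. If $s_i^t=T-1$ and $\pi_i^t\ne\mathbf0$, then $s_i^{t+1}=0$. Otherwise $s_i^{t+1}=s_i^t+1$. Since zeros are permanent,

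$$\pi_i^t\ne\mathbf0\quad\Longrightarrow\quad s_i^t=t\bmod T.\tag{3.1}$$

Let $\epsilon>0$ be a rational number, chosen in Step 3. Let $\tau_0=1,\tau_1,\dots$ be the Newton iterates for $\tau^3+\epsilon\tau=\epsilon$. They decrease to the positive root, and

$$P(\tau_{j-1},\tau_j)=\epsilon(1-\tau_j).\tag{3.2}$$

At time $t\ge1$, the *internal signals* of cell $i$ are the following numbers in $[0,1]$:

$$\begin{aligned}
\sigma_s&=[s_i^t=s]\qquad(1\le s<E,\ s\ne T),\\
\sigma_T&=[s_i^t\in\{0,T\}],\\
\sigma_E&=1-\tau_{s_i^t-E}\ \text{ if }s_i^t\ge E,\quad\text{and }0\text{ otherwise},\\
\sigma_{r,\pi}&=[s_i^{t-1}=r,\ \pi_i^{t-1}=\pi]\qquad(0\le r<T,\ \pi\ne\mathbf0).
\end{aligned}$$

Its *input signals* are $\sigma_0=[s_i^t=0]$ and

$$\iota_{r,j,a}=[s_i^t=r,\ a_{i+j}^t=a]\qquad(0\le r<T,\ |j|\le1,\ a\ne0).$$

The inputs are linear functions of internal signals at the same time. With superscripts naming cells,

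$$\sigma_0^{(i)}=\sum_{\pi\ne\mathbf0}\sigma^{(i)}_{T-1,\pi},\qquad
\iota^{(i)}_{r,j,a}=\sum_{\Gamma(\pi)=a}\sigma^{(i+j)}_{(r-1)\bmod T,\ \pi}.\tag{3.3}$$

The first identity is the counter rule. By (3.1), both sides of the second equal $[t\bmod T=r,\ a^t_{i+j}=a]$.

*Step 2: components.* Each component of block $i$ will be a scalar sequence $u(t)$, $t\ge1$. Write $p(t)=P(u(t-1),u(t))$ for $t\ge2$.

A clock sequence is extended by $u_{E+j}=z+c\tau_j$ and gives the component $u(t)=u_{s_i^t}$. By (C1), (C2) and (3.2),

$$u(t)=u_E+\sum_{s=0}^Ef_s\sigma_s,\qquad
p(t)=z^3+\sum_{s=1}^{E-1}q_s\sigma_s+\epsilon c^3\sigma_E,$$

where $f_0=w_0$, $f_s=u_s-u_E$ for $1\le s<E$, and $f_E=-c$. The vector $f$ is an invertible linear function of $(u_s-z)$, and hence of $w$.

For $0\le r<T$, let $h_j$ indicate that $s_i^t$ is the endpoint of a path of length $j$ from $r$. A gate sequence placed at $r$ gives the component

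$$u(t)=\beta(\pi_i^t)h_0+\gamma\chi(\pi_i^{t-1})h_1+\theta\gamma h_2,\qquad
p(t)=\psi(\pi_i^{t-1})h_1+\omega h_3.$$

These expressions are linear in the signals, for three reasons.

- We have $h_0=\sigma_r$, and $\beta(\pi_i^t)h_0-\beta(\mathbf0)h_0$ is a linear combination of the $\iota_{r,j,a}$.
- Each of $h_1,h_2,h_3$ is a sum of signals among $\sigma_1,\dots,\sigma_{E-1}$, because $0$ and $T$ have the same predecessor.
- For every $\varphi\in\mathcal F$,
$$\varphi(\pi_i^{t-1})h_1=\varphi(\mathbf0)h_1+\sum_{\pi\ne\mathbf0}(\varphi(\pi)-\varphi(\mathbf0))\sigma_{r,\pi}.$$

Thus, for either kind of component, $u$ is affine in the cell's signals, with a coefficient vector $\mathbf u$. Likewise $p$ is affine in its internal signals alone, with a coefficient vector $\mathbf p$.

*Step 3: multiplicities.* We choose finitely many components with positive rational weights $\mu$ so that $\sum\mu\,\mathbf u\mathbf p^T$ has two properties. Its rows indexed by inputs vanish, and its remaining square part is symmetric negative definite.

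At each $r$, Lemma 2.2 provides gates whose tensors sum to

$$-\sum_{\pi\ne\mathbf0}(0,\delta_\pi,0)\otimes(\delta_\pi,0)$$

modulo products of constants. Together, all these gates contribute $-1$ at each diagonal position belonging to a signal $\sigma_{r,\pi}$. Their only other contributions are rational numbers $R_{js}$ in row $\sigma_j$ and column $\sigma_s$, with $0\le j<E$ and $1\le s<E$.

For the same ranges of $j$ and $s$, we require the weights of the clock components to satisfy

$$\begin{aligned}
\sum\mu f_jq_s&=-R_{js}-[j=s],\\
\sum\mu\,(f_Eq_s-\epsilon c^3f_s)&=0,\\
\sum\mu\,c^3f_0&=0.
\end{aligned}\tag{3.4}$$

By Lemma 2.1, there is a finite family of clock sequences whose points $(fq^T,c^3f_0)$ generate the whole space as a convex cone. For this family and $\epsilon=0$, the linear system (3.4) has full row rank. It also has a strictly positive solution: give every member weight $1$, and represent the remaining discrepancy with nonnegative weights. Hence, for small rational $\epsilon>0$, it has positive rational solutions that tend to this one as $\epsilon\to0$.

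With these weights the input rows vanish and the square part is symmetric. Its negative has the form

$$\begin{pmatrix}I&\epsilon b\\ \epsilon b^T&\epsilon\sum\mu c^4\end{pmatrix},$$

where the last index belongs to $\sigma_E$ and $b$ stays bounded as $\epsilon\to0$. Some member of the family has $c=-f_E\ne0$, so $\sum\mu c^4$ has a positive limit. The Schur complement $\epsilon\sum\mu c^4-\epsilon^2|b|^2$ is therefore positive for small $\epsilon$. Fix such an $\epsilon$.

Multiply all weights by a common denominator, and repeat each component according to its weight. Also include the negative of every component. This only doubles $\sum\mathbf u\mathbf p^T$, because $P(-a,-b)=-P(a,b)$. Let $m$ be the resulting number of components.

Collect their coefficient vectors as the rows of matrices $(U_0\ \ U_1)$ and $B_0$, with $U_1$ containing the input coefficients. Then

$$U_0^TB_0=-Q_0,\qquad U_1^TB_0=0,\tag{3.5}$$

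where $Q_0$ is symmetric positive definite. Every column of $B_0$ has sum zero. None of these choices depends on $n$ or $a^0$.

*Step 4: the equation.* Let $x_t$ list all components of all cells at time $t+1$, and let $\xi_t$ list their internal signals at that time. Substituting (3.3) for the inputs gives (2.5). Here $B=\operatorname{diag}(B_0)$, the matrix $U$ is block circulant and block tridiagonal, and $\alpha,\alpha'$ consist of repeated blocks. By (3.5),

$$-U^TB=\operatorname{diag}(Q_0).$$

Take $G_1$ from Lemma 2.3. It is rational, block circulant and block pentadiagonal. Its blocks and its positive upper and lower spectral bounds are independent of $n$.

Let $\mathbf1_i$ be the indicator vector of the blocks $i-1,i,i+1$. The matrix $\sum_i\mathbf1_i\mathbf1_i^T$ is positive semidefinite, annihilates $B$, and has positive entries on the five block diagonals. Adding a fixed large integer multiple of it to $G_1$ gives an entrywise nonnegative $G$ with $GB=-U$. By Lemma 2.3, $\{x_t\}$ is the Newton sequence for $y=\alpha+G\alpha'$.

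*Step 5: conclusions.* Block $i$ of $x_0$ depends only on $\pi_i^0$ and $\pi_i^1$, hence on five consecutive letters. This defines $\operatorname{enc}$. The signals are bounded, so (i) holds.

We have $\xi_t=-Q^{-1}B^T(x_t-\alpha)$, and $Q^{-1}B^T$ is block diagonal. So the internal signals of a cell are affine functions of its own block. By (3.1), $a_i^t$ is the sum of the signals $\sigma_{r,\pi}$ at time $t+1$, each multiplied by the middle letter of $\pi$. This defines $\operatorname{dec}$ and proves (ii).

If $a^t=0$ for some $t$, all counters eventually leave the cycle. The gate components then vanish, and the clock components converge because $\tau_j$ does. Hence $x_t\to x_*$. Applying this to $a^0=0$ shows that $\operatorname{dec}$ vanishes on every block of $x_*$. If $a^t\ne0$, then $\operatorname{dec}$ is at least $1$ on some block of $x_t$. This gives the distance bound and completes (iii). □

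The constants of the Kantorovich theory do not grow with the size of these systems.

**Proposition 3.2** *In Theorem 3.1, use the maximum norm and $\Omega=B(0,R)$ with a fixed $R>C$. Then $\sup_{x\in\Omega}\|\mathcal L'(x)^{-1}\|$, $\lambda$ and the least Lipschitz constant $M_1$ are bounded independently of $n$ and $a^0$.*

*Proof* We use the band argument of Demko et al. (1984). Put $D=3\operatorname{diag}(x^2)$ and $S=I+D^{1/2}GD^{1/2}$. Then

$$\mathcal L'(x)^{-1}=I-GD^{1/2}S^{-1}D^{1/2}.$$

The spectrum of $S$ lies in $[1,\Lambda]$, where $\Lambda=1+3R^2C$. Each row of $(I-S/\Lambda)^j$ has at most $(4j+1)m$ nonzero entries. Therefore

$$\|S^{-1}\|_\infty\le\Lambda^{-1}\sum_{j\ge0}\sqrt{(4j+1)m}\,(1-1/\Lambda)^j.$$

Since $\|G\|_\infty$ is bounded, so is $\|\mathcal L'(x)^{-1}\|$. Finally, $\lambda\le2C$ and $M_1\le6R\|G\|\|\mathcal L'(x_0)^{-1}\|$. □

## 4 Special cases and examples

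We now choose the automaton.

**Corollary 4.1** *There is one family of systems (1.2), of dimensions $mn$ with $n\ge5$ and with fixed blocks as in Theorem 3.1, for which the following hold. The starting points used have entries in a fixed finite subset of $\mathbb Q$, and Proposition 3.2 applies to them.*

**(a)** *Deciding whether NM converges from a given $x_0$ is PSPACE-hard under polynomial-time many-one reductions.*

**(b)** *For every $n$ there is an $x_0$ from which NM converges, although $\|x_t-x_*\|_\infty\ge1/C$ for all $t\le2^{n-2}$.*

**(c)** *Given a word, pad it with blanks to fill a ring of size $n$ and encode it as $x_0$. It is undecidable whether NM converges for all sufficiently large $n$.*

*Proof* A deterministic one-tape Turing machine working between two end markers is simulated by a nearest-neighbour automaton in the usual way (see Smith 1971). The letters are the tape symbols and the pairs consisting of a state and a symbol.

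Close the tape into a ring and add a spreading letter $0$, as in Kari (1992). An accepting head becomes $0$, and so does every cell with a $0$ in its neighbourhood. A rejecting head stays where it is. The automaton then reaches the zero configuration exactly when the machine accepts.

We use three machines.

- The first evaluates quantified Boolean formulas within the space of its input. Its language is PSPACE-complete (Garey and Johnson 1979).
- The second counts through all binary words on its $n-2$ tape cells and then accepts.
- The third runs a universal machine with a one-sided tape. It accepts if that machine halts, and rejects if it runs out of space.

Take the union of their alphabets, disjoint except for $0$, and let $\Gamma$ vanish on mixed neighbourhoods. The encoding in Theorem 3.1 is a local table lookup. Part (iii) of that theorem, applied to the three machines, gives (a), (b) and (c) respectively. □

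**Remark 4.2** Call a convergence criterion *efficiently checkable* if the instances satisfying it have certificates of polynomial length that can be verified in polynomial time. Such a certificate may contain a norm, a restricted domain, Lipschitz bounds with their proofs, a majorizing sequence, or polynomially many preliminary steps. By (a), if such a criterion is necessary and sufficient for this one family, then NP = PSPACE.

Part (b) needs no complexity assumption. The steps of NM have maximum norm at most $2C$. So if Theorem 1.1 applies at $x_t$ in that norm, then $\|x_{t+j}-x_*\|_\infty\le2^{2-j}C$. It therefore applies at none of the first $2^{n-2}-O(1)$ iterates of this convergent sequence.

Theorem 3.1 makes no claim about perturbed starting points. The next example shows that failure of NM for (1.2) can be stable.

**Theorem 4.3** *For some $N$ there is a system (1.2), with $G$ symmetric positive definite, whose Newton map has an attracting cycle of period greater than one. Consequently, NM fails to converge on a nonempty open set of triples $(G,y,x_0)$.*

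*Proof* Call a quantity *moderate* if it is at most $e^{o(T)}$ as $\ell\to\infty$. Let $\mathbb R_0^T$ be the space of $T$-periodic sequences with mean zero, and let a bar denote orthogonal projection onto it. For a periodic sequence $u$, put $p(s)=P(u(s-1),u(s))$.

*Step 1: the cycle.* The first $T$ entries of a clock sequence define a periodic sequence. Its projection $\bar u$ is a linear function of $w$, and by (C1) $\bar p$ is a linear function of $q$. Both maps onto $\mathbb R_0^T$ have rational right inverses of moderate norm, obtained by periodic extension. The number $\theta^{-8\ell}$ is also moderate. By Lemma 2.1, every rational operator on $\mathbb R_0^T$ of moderate norm is therefore a sum $\sum\mu\,\bar u\bar p^T$, where $|u|\le7$ and the positive rational weights have moderate sum.

Put $\kappa=\theta^{T/2}$, and define a periodic sequence $v$ by

$$v(s)=\max(\theta^s,\kappa)\quad(0\le s\le T-2),\qquad v(T-1)=0.$$

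Give each of its $T$ shifts $v^j(s)=v(s-j)$ the weight $\kappa^{-3}$. These sequences have $|p|\le2\kappa^3$, so their contribution to $\sum\mu\,\bar u\bar p^T$ is moderate. We can thus add sequences of moderate total weight so that

$$\sum\mu\,\bar u\bar p^T=-I\quad\text{on }\mathbb R_0^T.$$

Repeat each sequence $d\mu$ times, where $d$ is a common denominator, and let $x_t$ list their values at $t$. Let $U$ and $B$ have rows $\bar u^T$ and $\bar p^T$. Then (2.5) holds with $\xi_t=\bar e_{t\bmod T}$ and $Q=dI$. Since $U$ is injective, Lemma 2.3 makes $\{x_t\}$ a Newton cycle of period $T$ for every $G_\nu$ with $\nu\ge0$.

*Step 2: linearization.* By (1.3), the derivative of the Newton map at $x_t$ is

$$\big(I+3G_\nu\operatorname{diag}(x_t^2)\big)^{-1}\,6G_\nu\operatorname{diag}\big(x_t(x_t-x_{t+1})\big).$$

It is continuous in $\nu\ge0$. So it suffices to show that the product over one period has spectral radius below $1$ when $\nu=0$. In that case the derivative takes values in the range of $U$. It sends $U\delta$ to $UJ_t\delta$, where $J_t=H_t^{-1}S_t$ and

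$$H_t=I+3\sum\mu\,u(t)^2\,\bar u\bar u^T,\qquad
S_t=6\sum\mu\,u(t)\big(u(t)-u(t+1)\big)\bar u\bar u^T.$$

Use the coordinates $\rho_j=\langle v^j,\delta\rangle$. The circulant matrix of this change of coordinates differs by $O(T\kappa)$ from $(I-\theta\Sigma)^{-1}$, where $\Sigma$ is a cyclic shift. So it and its inverse are bounded, and it maps $\mathbb R_0^T$ onto itself.

Call $(t-j)\bmod T$ the *age* of coordinate $j$ at time $t$. Define $\hat J_t$ on $\mathbb R_0^T$ by multiplying each $\rho_j$ of age below $T-1$ by

$$2\Big(1-\frac{v^j(t+1)}{v^j(t)}\Big)=
\begin{cases}\theta,&0\le\text{age}<T/2,\\0,&T/2\le\text{age}\le T-3,\\2,&\text{age}=T-2.\end{cases}$$

The remaining coordinate is determined by the requirement that the sum be zero.

By this definition, the shifts $v^j$ contribute nothing to $S_t-H_t\hat J_t$. That operator therefore has moderate norm. On the other hand,

$$\langle H_t\delta,\delta\rangle\ge3\kappa^{-1}\sum_{j\not\equiv t+1}\rho_j^2\ge\frac{3|\rho|^2}{\kappa T}.$$

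Hence $\|J_t-\hat J_t\|\le\kappa e^{o(T)}$.

*Step 3: contraction.* After two consecutive maps $\hat J_t$, all coordinates of age greater than $T/2$ vanish. Each later map multiplies the coordinates of age below $T/2$ by $\theta$ and erases the one of age $T/2$. Since the sum is zero, the new coordinate of age zero is $\theta$ times the erased one. Thus $|\rho|$ is multiplied by exactly $\theta$ at each of these steps.

Consequently, a product of $j$ consecutive maps $\hat J_t$ has norm at most $A\theta^j$, with $A$ moderate. Expanding the product of the maps $J_t$ gives

$$\|J_{T-1}\cdots J_0\|\le A\theta^T+A\big((1+A\kappa e^{o(T)})^T-1\big)\longrightarrow0.$$

The cycle is therefore attracting for large $\ell$ and small $\nu>0$. By the implicit function theorem it persists, with a neighbourhood of attraction, under small changes of $G$ and $y$. □

**Remark 4.4** These systems are also integral equations. Divide $[0,1]$ into $N$ equal intervals, and let $\mathcal G$ equal $NG_{ij}$ on the product of the $i$th and $j$th intervals. For step functions $y$ and $x_0$ on this partition, NM for

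$$x(s)+\int_0^1\mathcal G(s,s')\,x(s')^3\,ds'=y(s)$$

in $L^\infty[0,1]$ coincides with NM for (1.2). In Corollary 4.1 the kernel is symmetric, nonnegative and positive semidefinite. It is specially constructed, and we claim nothing about the Green's kernel used by Regmi et al. (2023).

## 5 Conclusion

Sufficient criteria for NM can still be weakened. However, unless NP = PSPACE, no efficiently checkable criterion is also necessary for all monotone cubic Hammerstein systems. A unique solution, a strongly convex potential, a banded nonnegative kernel and bounded Kantorovich constants together do not remove the obstruction.

The block size in our construction is large, and we have not computed it. The simulation is proved for exact arithmetic, and stability only for the cycle of Theorem 4.3. Whether the simulation itself can be made stable under rounding remains open.
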